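# SWITCHES COUNT IN PAIRS: INFORMATION LIMITS FOR THE UNRUN ARM OF AN ADDITIVE HIDDEN MARKOV SYSTEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Separate experiments on two interventions need not identify the value of applying both. We determine what is gained when an episode may switch up to $s$ times among the three separate arms, while the joint arm is never run. Our results assume additive transition kernels and unlimited episodes, and take the worst case over all finite state spaces. Suppose each intervention changes a transition by at most $\varepsilon$ in total variation, and only a payoff in $[0,1]$ after $T\ge s+2$ steps is observed. As $\varepsilon\to0$, the unavoidable error is asymptotic to $\frac12N_s(T)(8\varepsilon^2)^q$, where $q=\lfloor s/2\rfloor+1$ and $N_s(T)$ is an explicit binomial expression. An odd-numbered switch therefore never improves the order. In the long-horizon limit, switch $2q-1$ multiplies the leading constant by $\binom{2q}{q}4^{-q}$. The pairing persists for discounted reward trajectories and, on long enough horizons, for every factorial design whose affine hull contains the unrun arm. It disappears when states are observed. In that case we find the exact three-arm radius for perturbations up to $1/2$, and every switch gains one order.

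## 1 INTRODUCTION

A controller that shares hardware with its service acts through two channels: the computation it performs and the commands it issues. Anonymous (2027) encodes these by bits $c$ and $u$, and studies whether the deployment value $J_{11}$ can be recovered from the arms $00$, $10$ and $01$. The error of the additive prediction

$$\widetilde J_{11}=J_{10}+J_{01}-J_{00}\tag{1}$$

is second order when the transition kernel is additive in $c$ and $u$. Theorem 5 of that paper shows that no use of fixed-arm trajectories improves this order. Its lower bound is a factor of eight below the upper bound at leading order, and its data model forbids changing arms within an episode.

Changing arms is a natural remedy when the joint cell cannot be run. With additive kernels, $P_{11}=P_{10}+P_{01}-P_{00}$. Multiplying out this identity shows that unrestricted switching identifies $J_{11}$ without observing the state. However, it may require migrating the controller at every step. This raises a design question: *how much does each additional switch reveal about the arm that is never run?*

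We answer it for additive kernels, in the worst case over finite state spaces and with unlimited episodes. **First**, when only a terminal payoff is seen, we find the small-perturbation order of the error for every switch budget. We also find its leading constant when the two channels have equal size, or when at most one switch is allowed (Theorem 1). On long horizons, one switch halves the leading error, while two switches make it fourth order. **Second**, the pairing of switches extends to any factorial design whose affine hull contains the target, given a long enough horizon (Theorem 2). It also extends to discounted systems with equal channel sizes and complete reward trajectories (Theorem 3). **Third**, with observed states and no mixing restriction, we compute the radius exactly for all channel sizes up to $1/2$ (Theorem 4).

The zero-switch cases settle the factor of eight in two settings. For hidden states and equal channel sizes, the earlier upper bound is asymptotically minimax. For observed states without a mixing restriction, the correct leading constant is four times the earlier lower bound.

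## 2 SWITCHING EXPERIMENTS AND THE INFORMATION RADIUS

A *world* consists of a finite state space, an initial law $\rho$, a terminal payoff $g$ with values in $[0,1]$, and stochastic matrices

$$P_{cu,t}=P_{00,t}+cA_t+uB_t,\qquad c,u\in\{0,1\},\quad 1\le t\le T.\tag{2}$$

Rows of $A_t$ have $\ell_1$ norm at most $2x$, and rows of $B_t$ have $\ell_1$ norm at most $2y$. In the notation of Anonymous (2027), this says $K=0$, $\varepsilon_C\le x$ and $\varepsilon_U\le y$. The number of states is unrestricted.

An *$s$-schedule* is a sequence $\mathbf a\in\{00,10,01\}^T$ with $a_t\ne a_{t+1}$ for at most $s$ indices $t$. Its value is $J(\mathbf a)=\rho P_{a_1,1}\cdots P_{a_T,T}\,g$. Every episode restarts from $\rho$ and, unless stated otherwise, reveals only $g(X_T)$. This covers bounded episode returns, since accumulated reward can be stored in the state.

Two worlds are *$s$-equivalent* if every $s$-schedule gives them the same observation law. The *information radius* is

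$$h_s=\tfrac12\sup\bigl\{|J_{11}-J'_{11}|:\ \text{the two worlds are $s$-equivalent}\bigr\}.\tag{3}$$

**Adaptive designs.** Consider an adaptive rule that respects the budget. The probability of a history is the product of the rule's own choice probabilities and the probability of the observations under the realized schedules. Equivalent worlds thus generate the same data law over any number of episodes. By the triangle inequality, every estimator has worst-case expected absolute error at least $h_s$.

**Attainability.** If a combination $\sum_{\mathbf a}w_{\mathbf a}J(\mathbf a)$ of $s$-schedule values is within $b$ of $J_{11}$ in every world, then $h_s\le b$. All our hidden-state upper bounds have this form. Sampling $n$ schedules in proportion to $|w_{\mathbf a}|$ estimates the combination with standard deviation at most $\|w\|_1/\sqrt n$, whatever the number of states.

## 3 THE VALUE OF A SWITCH WHEN STATES ARE HIDDEN

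Throughout, $q=\lfloor s/2\rfloor+1$, so that $s\in\{2q-2,\,2q-1\}$. Define

$$N_{2q-2}(T)=\binom{T}{2q},\qquad N_{2q-1}(T)=\binom{\lfloor (T-1)/2\rfloor}{q}\binom{\lfloor T/2\rfloor}{q}.\tag{4}$$

The number $N_s(T)$ is positive exactly when $T\ge s+2$, which is when the budget excludes some schedule.

**Theorem 1** (Sharp switching law)**.** *Let $x,y>0$ and $\eta=(x+y)T\le1/2$. Put $\kappa=1$ if $x=y$, and $\kappa=2^{1-q}$ otherwise. Then*

$$\kappa(1-\eta)N_s(T)\ \le\ \frac{2h_s}{(8xy)^q}\ \le\ N_s(T)+2\eta\binom{T}{2q}\mathbf 1\{s\text{ odd}\}.\tag{5}$$

*In particular, fix $T\ge s+2$ and suppose that $x=y$ or $s\le1$. As $x,y\to0$,*

$$h_s\sim\tfrac12N_s(T)\,(8xy)^q.\tag{6}$$

The gain from an odd-numbered switch is therefore a constant factor, with long-horizon limit

$$\lim_{T\to\infty}\frac{N_{2q-1}(T)}{N_{2q-2}(T)}=\binom{2q}{q}4^{-q}=\tfrac12,\ \tfrac38,\ \tfrac5{16},\ \dots\tag{7}$$

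In the lower-bound worlds, every $s$-schedule has value $1/2$, including the baseline. Deployment is above $1/2$ in one world and below it in the other, so the sign of its benefit is unidentified.

**One switch does not remove the second-order error.** Consider the three-step polynomial

$$c_1u_2+c_2u_3-c_1u_3 .$$

Every permitted arm has $cu=0$. If the first two arms agree, the first term vanishes and the other two cancel. If the last two agree, the second term vanishes and the other two cancel. The polynomial is thus zero on every one-switch schedule, yet it equals one under deployment. A hidden chain can carry it in the mean of a binary payoff, with amplitude of order $xy$.

**Construction.** Correcting (1) repeatedly by its own Bellman residual gains a factor of order $xy$ for every two switches. After $2q-2$ switches, the remaining error is a sum over times $t_1<\dots<t_{2q}$. One more switch reduces the weight of each such tuple from $1$ to

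$$1-\frac2T\sum_{j=1}^q(t_{2j}-t_{2j-1}).$$

The sign of this same weight defines a polynomial that vanishes on all $(2q-1)$-schedules. This is why the two bounds meet. Appendices A.1–A.4 give the proof.

Table 1: Leading terms of the radius for $x=y=\varepsilon$ and $\mu=\varepsilon T$, taking $\varepsilon\to0$ and then $T\to\infty$.

| Switches $s$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Payoff only (Theorem 1) | $2\mu^2$ | $\mu^2$ | $4\mu^4/3$ | $\mu^4/2$ | $16\mu^6/45$ | $\mu^6/9$ |
| States observed (Theorem 4) | $\mu^2$ | $\mu^3/3$ | $\mu^4/12$ | $\mu^5/60$ | $\mu^6/360$ | $\mu^7/2520$ |

### 3.1 General factorial designs

Take $m$ channels, with arms $a\in\{0,1\}^m$ and stochastic kernels $P_{a,t}=P_{0,t}+\sum_i a^iA_{i,t}$. Rows of each $A_{i,t}$ have $\ell_1$ norm at most $2\varepsilon$. Schedules use a nonempty set $\Omega$ of permitted arms, and the target in (3) is an arm $a^*\notin\Omega$. Let $d$ be the least degree of a polynomial that vanishes on $\Omega$ but not at $a^*$. Then $d\ge2$ exactly when $a^*$ lies in the affine hull of $\Omega$.

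**Theorem 2** (Pairing in general designs)**.** *Fix $m,\Omega,a^*,s$ and $T$, with $d\ge2$ and $T\ge(2d-1)q$. If only the terminal payoff is observed, then as $\varepsilon\to0$,*

$$h_s=\Theta\bigl(\varepsilon^{\,d(\lfloor s/2\rfloor+1)}\bigr).\tag{8}$$

For example, suppose that at most $k$ channels may be active at once, where $1\le k<m$, and that deployment activates all of them. Then $d=k+1$. Each even-numbered switch gains $k+1$ orders, and each odd-numbered switch gains none.

### 3.2 Discount, mixing, and complete reward trajectories

Return to two channels and three arms. Now take homogeneous kernels, a discount $\gamma\in(0,1)$, and a current-state reward $r$ with values in $[0,1]$. Let $\alpha\in(0,1]$ bound the Dobrushin coefficients of the four kernels, meaning the largest total variation distance between two rows of a kernel. An episode reveals the entire sequence $r(X_0),r(X_1),\dots$, but not the states. Write $h_s^{\gamma,\alpha}$ for the radius of $J_{11}=\rho(I-\gamma P_{11})^{-1}r$.

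**Theorem 3** (Discounted switching law)**.** *For all $s\ge0$ and $x,y>0$,*

$$h_s^{\gamma,\alpha}\le U_q:=\frac1{2(1-\gamma)}\left(\frac{8\gamma^2xy}{(1-\gamma\alpha)^2}\right)^{q}.\tag{9}$$

*Let $x=y\to0$ with $s,\gamma,\alpha$ fixed. For even $s$, $h_s^{\gamma,\alpha}/U_q\to1$, and worlds with $4q+2$ states attain this limit. For odd $s$,*

$$\liminf\ h_s^{\gamma,\alpha}/U_q\ \ge\ \frac{\gamma\alpha}{12q+1}.\tag{10}$$

The quantity $U_1$ is the additive-kernel bound of Anonymous (2027, Theorem 2), shown there to be sharp for the predictor (1). With hidden states and equal channel sizes, Theorem 3 shows that no other fixed-arm estimator has a better leading constant.

## 4 WHAT OBSERVING THE STATE CHANGES

Suppose that episodes also reveal the state path, and denote the three-arm radius by $h_s^{\rm obs}$. Define an auxiliary chain of labels, started at $0$. It makes the following moves, for $1\le j\le s$, and otherwise stays in place:

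$$\begin{aligned}
0&\xrightarrow{\ x\ }(1,C), &(j,C)&\xrightarrow{\ y\ }(j+1,U), &(s+1,C)&\xrightarrow{\ 2y\ }\text{stop},\\
0&\xrightarrow{\ y\ }(1,U), &(j,U)&\xrightarrow{\ x\ }(j+1,C), &(s+1,U)&\xrightarrow{\ 2x\ }\text{stop}.
\end{aligned}\tag{11}$$

Let $\tau_s$ be the time at which it stops.

**Theorem 4** (Exact observed-state radius)**.** *Let $0<x,y\le1/2$. For a terminal payoff at horizon $T$,*

$$h_s^{\rm obs}=\tfrac12\Pr(\tau_s\le T).\tag{12}$$

*In the discounted model with $\alpha=1$ and observed states and rewards, the radius is $\mathbb E\gamma^{\tau_s}/[2(1-\gamma)]$. Both values are attained on $2s+5$ states.*

For $x=y=\varepsilon\to0$ and fixed $T\ge s+2$, this gives $h_s^{\rm obs}\sim2\binom T{s+2}\varepsilon^{s+2}$. Every switch now gains an order, so the pairing in Theorem 1 is caused by hiding the state.

At $s=0$, the discounted radius equals

$$\frac{\gamma^2xy}{(1-\gamma)\,[1-\gamma+\gamma(x+y)]}\left(\frac1{1-\gamma+2\gamma x}+\frac1{1-\gamma+2\gamma y}\right)\sim\frac{2\gamma^2xy}{(1-\gamma)^3}.$$

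This is the data model of Anonymous (2027, Theorem 5) with $\alpha=1$. The four-state pair given there asymptotically attains one quarter of the radius.

## 5 RELATED WORK

**Factorial evaluation.** The closest work is Anonymous (2027). We take from it the model, the span estimates, the use of a common reset, and the idea of a reward reachable only by composing the channels. Our predictor iterates a residual identity of the same kind as its Bellman recursion. Signed weights also exploit additivity in one-step slate evaluation (Swaminathan et al., 2017).

**Experiments in Markov systems.** Switchback designs compare treatments that can each be run (Bojinov et al., 2023; Hu and Wager, 2022). Farias et al. (2022) obtain second-order bias and a higher-order expansion, using observed states and randomization at every step. Hu and Wager (2023) find minimax off-policy rates with hidden states under action overlap. Here the target arm has probability zero, and the limited resource is the number of switches.

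**Identification from restricted inputs.** Sontag et al. (2009) show that constant inputs do not identify generic bilinear systems, whereas pulses of varying width do. That result fixes the dimension and uses continuously recorded outputs. Our worst case ranges over all finite dimensions, and there one switch leaves the order of the error unchanged.

**Established tools.** The radius (3) comes from information-based complexity (Traub et al., 1988). Residual iteration is the defect-correction principle (Stetter, 1978), and signed combinations of split evolutions are a classical way to raise numerical order (Burstein and Mirin, 1970). The coupling for Theorem 4 follows the overlap approach to simulation lemmas (Lobel and Parr, 2024). For $q=1$, our sign weight is the familiar circular tournament. To our knowledge, the pairing law, its constants, and the exact observed-state radius are new.

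## 6 LIMITATIONS AND CONCLUSION

The results require exact kernel additivity, and a switch must have no transient effect of its own. For unequal channels and $s\ge2$, the leading constants in Theorem 1 differ by a factor of $2^{q-1}$. For odd budgets with complete discounted reward trajectories, we obtain the order but not the exact constant. Our lower-bound worlds for Theorems 1 and 2 and for (10) use exponentially many states in the horizon, and a known small state space may allow better guarantees. We have not optimized the number of episodes needed to approach the radius.

Within this model, a few switches can stand in for much of the missing joint cell when perturbations are small. With hidden states, they improve the worst-case order only in pairs. With observed states, each switch improves it.

## AI USE STATEMENT

A large language model developed the results and wrote this manuscript. No experiments are reported, and the proofs have not been machine-checked.

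## REFERENCES

Anonymous. Policies are programs: A factorial theory of resource-coupled control. Submission to ICLR, 2027.

Iavor Bojinov, David Simchi-Levi, and Jinglong Zhao. Design and analysis of switchback experiments. *Management Science*, 2023. arXiv:2009.00148.

Samuel Z. Burstein and Arthur A. Mirin. Third order difference methods for hyperbolic equations. *Journal of Computational Physics*, 5, 1970.

Vivek F. Farias, Andrew A. Li, Tianyi Peng, and Andrew Zheng. Markovian interference in experiments. In *Advances in Neural Information Processing Systems*, 2022. arXiv:2206.02371.

Yuchen Hu and Stefan Wager. Switchback experiments under geometric mixing. arXiv:2209.00197, 2022.

Yuchen Hu and Stefan Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*, 2023. arXiv:2110.12343.

Sam Lobel and Ronald Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.

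Eduardo D. Sontag, Yuan Wang, and Alexandre Megretski. Input classes for identifiability of bilinear systems. *IEEE Transactions on Automatic Control*, 54, 2009. arXiv:math/0610633.

Hans J. Stetter. The defect correction principle and discretization methods. *Numerische Mathematik*, 29, 1978.

Adith Swaminathan, Akshay Krishnamurthy, Alekh Agarwal, Miroslav Dudík, John Langford, Damien Jose, and Imed Zitouni. Off-policy evaluation for slate recommendation. In *Advances in Neural Information Processing Systems*, 2017.

Joseph F. Traub, Grzegorz W. Wasilkowski, and Henryk Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

## A COMPLETE PROOFS

### A.1 A correction that costs two switches

We work in the setting of Section 3.1. Take weights $(\omega_a)_{a\in\Omega}$ with $\sum\omega_a=1$ and $\sum\omega_aa=a^*$. For the three-arm design, these are $\omega_{10}=\omega_{01}=1$ and $\omega_{00}=-1$. Put

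$$\Pi_a(i,b)=P_{a,i+1}\cdots P_{a,b},\qquad \widetilde\Pi=\sum_{a\in\Omega}\omega_a\Pi_a,$$

with empty products equal to $I$. For $i<b$, define the residual

$$E(i,b)=\widetilde\Pi(i,b-1)P_{a^*,b}-\widetilde\Pi(i,b)=\sum_{a\in\Omega}\omega_a\Pi_a(i,b-1)(P_{a^*,b}-P_{a,b}).\tag{13}$$

Telescoping $\widetilde\Pi(i,b)\Pi_{a^*}(b,T)$ from $b=i$ to $b=T$ gives

$$\Pi_{a^*}(i,T)=\widetilde\Pi(i,T)+\sum_{b=i+1}^TE(i,b)\,\Pi_{a^*}(b,T).$$

Apply this identity $q$ times, starting from $b_0=0$. The predictor

$$\widehat J_q=\sum_{j=0}^{q-1}\ \sum_{b_0<\dots<b_j\le T}\rho\,E(b_0,b_1)\cdots E(b_{j-1},b_j)\,\widetilde\Pi(b_j,T)\,g$$

then has error

$$J_{a^*}-\widehat J_q=\sum_{b_0<\dots<b_q\le T}\rho\,E(b_0,b_1)\cdots E(b_{q-1},b_q)\,\Pi_{a^*}(b_q,T)\,g.\tag{14}$$

By additivity, $P_{a^*,b}=\sum\omega_aP_{a,b}$. Each $E$ is therefore a combination of products with at most two constant blocks of permitted arms. The $j$th term of $\widehat J_q$ has at most $2j+1$ blocks. Hence $\widehat J_q$ is a fixed linear combination of values of $(2q-2)$-schedules.

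### A.2 The counting lemma behind the odd constant

For a tuple $\mathbf t=(t_1<\dots<t_{2q})$ in $\{1,\dots,T\}$, put

$$\ell(\mathbf t)=\sum_{j=1}^q(t_{2j}-t_{2j-1}),\qquad S(\mathbf t)=T-2\ell(\mathbf t).$$

A *box* is a set $I_1\times\dots\times I_{2q}$, where $I_1<\dots<I_{2q}$ are nonempty intervals that partition $\{1,\dots,T\}$. For $1\le v<T$, let $O_v$ be the set of tuples with $t_{2j-1}\le v<t_{2j}$ for some $j$. We take $\operatorname{sgn}0=0$.

**Lemma 5** (Box identities)**.**

1. *Each $O_v$ is a disjoint union of boxes, and each $\mathbf t$ belongs to exactly $\ell(\mathbf t)$ of the sets $O_v$.*
2. *The function $\operatorname{sgn}S$ sums to zero on every box.*
3. $\frac1T\sum_{\mathbf t}|S(\mathbf t)|=\sum_{\mathbf t}\operatorname{sgn}S(\mathbf t)=N_{2q-1}(T)$.

*Proof.* (1) Partition $O_v$ by the index $j$ and by the values of $t_2,t_4,\dots,t_{2j-2}$ and $t_{2j+1},t_{2j+3},\dots,t_{2q-1}$. These $q-1$ points, together with a cut between $v$ and $v+1$, divide the remaining times into $q+1$ intervals. Each free coordinate ranges over one of these intervals, so every nonempty part is a box. The count of the sets $O_v$ containing $\mathbf t$ follows from the definition of $\ell$.

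(2) Write $I_i=(b_{i-1},b_i]$, with $b_0=0$ and $b_{2q}=T$. The center of the box has coordinates $(b_{i-1}+b_i+1)/2$. There $\ell=\sum_j(b_{2j}-b_{2j-2})/2=T/2$, so $S=0$. Since $S$ is affine, reflection through the center negates $S$. This reflection permutes the box.

(3) By (1), $1-S/T=\frac2T\sum_v\mathbf 1_{O_v}$ is a combination of box indicators. By (2), $\sum_{\mathbf t}(1-S/T)\operatorname{sgn}S=0$, which is the first equality.

For $1\le k<T$, the number of tuples with $\ell=k$ is

$$n(k)=\binom{k-1}{q-1}\binom{T-k}{q}.$$

Indeed, the $q$ differences $t_{2j}-t_{2j-1}$ are positive with sum $k$. The other $q$ quantities $t_1,\,t_3-t_2,\dots,\,t_{2q-1}-t_{2q-2}$ are positive with sum at most $T-k$. Let $F(k)=\binom kq\binom{T-1-k}q$. Pascal's rule gives $n(k)-n(T-k)=F(k)-F(k-1)$, and $F(0)=0$. Therefore

$$\sum_{\mathbf t}\operatorname{sgn}S=\sum_{1\le k<T/2}\bigl[n(k)-n(T-k)\bigr]=F\bigl(\lfloor (T-1)/2\rfloor\bigr)=N_{2q-1}(T).\qquad\square$$

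### A.3 Upper bounds in Theorem 1

Let $e\in\{AB,BA\}^q$, read as a word of length $2q$. For a tuple $\mathbf t$ and any sequence $\mathbf a$ of the four arms, set $D(\mathbf t,e;\mathbf a)=\rho Q_1\cdots Q_Tg$. Here $Q_{t_i}$ is $A_{t_i}$ or $B_{t_i}$ according to $e_i$, and $Q_t=P_{a_t,t}$ at all other times. We call $\mathbf a$ the background.

The row vector $\rho Q_1\cdots Q_T$ has sum zero and $\ell_1$ norm at most $(4xy)^q$. Changing the background at one time alters one factor by a matrix with row norms at most $2(x+y)$. Centering $g$ at $1/2$, we obtain

$$|D(\mathbf t,e;\mathbf a)|\le\tfrac12(4xy)^q,\qquad |D(\mathbf t,e;\mathbf a)-D(\mathbf t,e;\mathbf a')|\le\eta\,(4xy)^q.\tag{15}$$

**Even budgets.** For the three-arm design, (13) becomes

$$E(i,b)=(\Pi_{10}-\Pi_{00})(i,b-1)\,B_b+(\Pi_{01}-\Pi_{00})(i,b-1)\,A_b.$$

We also have the telescoping identity

$$(\Pi_{10}-\Pi_{00})(i,b)=\sum_{i<t\le b}\Pi_{00}(i,t-1)\,A_t\,\Pi_{10}(t,b),\tag{16}$$

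and its analogue for $01$ and $B$. Substituting in (14) gives

$$J_{11}-\widehat J_q=\sum_{\mathbf t,e}D(\mathbf t,e;\mathbf a^0),\tag{17}$$

where $t_{2j}=b_j$ and the background $\mathbf a^0$ depends on $(\mathbf t,e)$. There are $2^q\binom T{2q}$ terms, so (15) proves the bound for $s=2q-2$. If $T<2q$, the sum is empty and the odd bound follows as well.

**Odd budgets.** Assume $T\ge2q$. For a box $\mathcal I$ with intervals $(b_{i-1},b_i]$, define

$$L(\mathcal I,e)=\rho\prod_{i=1}^{2q}\bigl(\Pi_{a(e_i)}-\Pi_{00}\bigr)(b_{i-1},b_i)\ g,\qquad a(A)=10,\quad a(B)=01.$$

This is a combination of values of $(2q-1)$-schedules. By (16), it is also the sum over $\mathbf t\in\mathcal I$ of terms $D(\mathbf t,e;\cdot)$ with suitable backgrounds. Use the predictor

$$\widehat J_q^{\,+}=\widehat J_q+\frac2T\sum_{v=1}^{T-1}\sum_{\mathcal I}\sum_eL(\mathcal I,e),$$

where $\mathcal I$ runs through the partition of $O_v$ in Lemma 5. By (17) and Lemma 5(1), there are backgrounds $\mathbf a^v$, depending on $(\mathbf t,e)$, such that

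$$J_{11}-\widehat J_q^{\,+}=\sum_{\mathbf t,e}\Bigl[\frac{S(\mathbf t)}TD(\mathbf t,e;\mathbf a^0)+\frac2T\sum_{v:\,\mathbf t\in O_v}\bigl(D(\mathbf t,e;\mathbf a^0)-D(\mathbf t,e;\mathbf a^v)\bigr)\Bigr].$$

By (15) and Lemma 5(3), the absolute value is at most

$$\tfrac12(8xy)^q\Bigl[N_{2q-1}(T)+2\eta\cdot\frac2T\sum_{\mathbf t}\ell(\mathbf t)\Bigr].$$

For a uniformly random tuple, the $2q+1$ gaps of $0<t_1<\dots<t_{2q}<T+1$ are exchangeable. The mean of $\ell$ is thus $q(T+1)/(2q+1)$, which is at most $T/2$ because $T\ge2q$. Hence $\frac2T\sum\ell\le\binom T{2q}$, and the upper bound in (5) follows. $\square$

### A.4 Lower bounds in Theorem 1

The next lemma converts a polynomial into a pair of worlds. For $m$ channels of sizes $x_1,\dots,x_m$, write $\zeta_{i,t}=x_i(2a^i_t-1)$.

**Lemma 6** (Realization)**.** *Suppose $\sigma=\sum_ix_i<1$. Let $p=\sum_Ip_I\prod_{(i,t)\in I}\zeta_{i,t}$, where each $I$ contains at most one pair per time and $|p_I|\le1$. There are two additive worlds with these channel sizes and binary payoffs such that, for every sequence of arms,*

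$$J^\pm(\mathbf a)=\tfrac12\pm\tfrac12(1-\sigma)^Tp(\mathbf a).$$

*Proof.* The state is a list of symbols, initially empty. Step $t$ appends $(i,+1)$ with probability $x_ia_t^i$, appends $(i,-1)$ with probability $x_i(1-a^i_t)$, and appends a blank with probability $1-\sigma$. This kernel is additive, and channel $i$ moves mass $x_i$.

For a complete list, let $I$ record the channels and times of its nonblank symbols. Let $G$ be $(1-\sigma)^{|I|}p_I$ times the product of their signs. Then $|G|\le1$, and independence of the symbols gives

$$\mathbb EG=\sum_I(1-\sigma)^{|I|}p_I\,(1-\sigma)^{T-|I|}\prod_{(i,t)\in I}\zeta_{i,t}=(1-\sigma)^Tp.$$

Within the last transition, append a payoff bit with conditional mean $(1\pm G)/2$. This composes the transition with an arm-independent kernel, which preserves additivity and cannot increase total variation. $\square$

A binary law is determined by its mean. If $p$ vanishes on all $s$-schedules, the two worlds are therefore $s$-equivalent, and

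$$h_s\ge\tfrac12(1-\sigma)^T\,|p(a^*,\dots,a^*)|.\tag{18}$$

**A vanishing polynomial.** Put $M(\mathbf t)=1$ for even $s$ and $M(\mathbf t)=\operatorname{sgn}S(\mathbf t)$ for odd $s$. In both cases $\sum M=N_s(T)$. Let $f$ and $f'$ be affine functions of an arm with $ff'=0$ on $\{00,10,01\}$, and define

$$p_{f,f'}(\mathbf a)=\sum_{\mathbf t}M(\mathbf t)\prod_{j=1}^qf(a_{t_{2j-1}})\,f'(a_{t_{2j}}).$$

On a schedule of permitted arms, a nonzero product requires $a_{t_i}\ne a_{t_{i+1}}$ for every $i$. This takes at least $2q-1$ switches, so $p_{f,f'}$ vanishes on all $(2q-2)$-schedules.

Now let $s$ be odd and let the schedule have exactly $2q-1$ switches. Its $2q$ constant blocks define a box. The product is zero outside this box and constant on it, so Lemma 5(2) gives $p_{f,f'}=0$. In both cases, $p_{f,f'}$ vanishes on every $s$-schedule.

**Equal channels.** Let $x=y=\varepsilon$, and choose

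$$f=\zeta_C+\zeta_U+2\varepsilon=2\varepsilon(c+u),\qquad f'=\zeta_C+\zeta_U=2\varepsilon(c+u-1).$$

A monomial of degree $2q-j$ in the variables $\zeta$ arises from at most $T^j$ tuples. Each contributes at most $(x+y)^j$ in absolute value. Its coefficient is therefore at most $\eta^j\le1$ in absolute value, and Lemma 6 applies. Under deployment, $p_{f,f'}=(8\varepsilon^2)^qN_s(T)$.

**Arbitrary channels.** Choose $f=\zeta_C+x=2xc$ and $f'=\zeta_U+y=2yu$, and use $p=p_{f,f'}+p_{f',f}$. The two summands share no monomial of degree $2q$. Every lower coefficient is at most $2\eta\le1$ in absolute value. Under deployment, $p=2(4xy)^qN_s(T)=2^{1-q}(8xy)^qN_s(T)$.

In either case, (18) and $(1-x-y)^T\ge1-\eta$ give the lower bound in (5). $\square$

### A.5 General factorial designs

*Proof of Theorem 2.* A polynomial of degree below $d$ that vanishes on $\Omega$ also vanishes at $a^*$. By linear algebra, there are weights with $\sum_{a\in\Omega}\omega_a\psi(a)=\psi(a^*)$ for every $\psi$ of degree below $d$. Since $d\ge2$, these weights meet the conditions of Appendix A.1.

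Expand $\Pi_a(i,b-1)(P_{a^*,b}-P_{a,b})$ in powers of $a-a^*$. There is no constant term, and the part of degree $j$ has maximum row norm $O(\varepsilon^j)$, uniformly over worlds. The weights annihilate degrees $1,\dots,d-1$. Thus $E(i,b)$ has norm $O(\varepsilon^d)$, and (14) gives $h_s=O(\varepsilon^{dq})$.

For the lower bound, choose $\psi$ of degree $d$ with $\psi=0$ on $\Omega$ and $\psi(a^*)=1$. Assign the factors of each monomial to distinct arguments. This gives a function $\Psi$ of $d$ arms, affine in each, with $\Psi(a,\dots,a)=\psi(a)$.

Name the arms in a window of $2d-1$ consecutive steps $l_1,\dots,l_{d-1},v,r_2,\dots,r_d$, and define

$$p_0=\sum_{i=1}^d\Psi(l_1,\dots,l_{i-1},v,r_{i+1},\dots,r_d)-\sum_{i=1}^{d-1}\Psi(l_1,\dots,l_i,r_{i+1},\dots,r_d).$$

If every $l_i$ equals $v$, terms with the same index cancel and leave $\psi(v)$. If every $r_i$ equals $v$, term $i$ of the first sum cancels term $i-1$ of the second, again leaving $\psi(v)$. Hence $p_0$ vanishes on permitted schedules with at most one switch in the window. It equals one under $a^*$.

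Let $p$ be the product of $q$ copies of $p_0$ on disjoint windows. It vanishes on all $(2q-1)$-schedules and equals one under $a^*$. It is affine in each $a_t$ and has degree at most $dq$. Substitute $a_t^i=(1+\zeta_{i,t}/\varepsilon)/2$. For a constant $c_0>0$ independent of $\varepsilon\le1$, all coefficients of $c_0\varepsilon^{dq}p$ lie in $[-1,1]$. For $\varepsilon<1/m$, (18) gives $h_s\ge\frac12c_0(1-m\varepsilon)^T\varepsilon^{dq}$. $\square$

### A.6 Discounted and mixing systems

*Proof of Theorem 3.* Write $\lambda=\gamma\alpha$ and $z=1-\lambda$.

**Upper bound.** Put $R_a=(I-\gamma P_a)^{-1}$, $\widetilde R=R_{10}+R_{01}-R_{00}$, and

$$E=\gamma B(R_{10}-R_{00})+\gamma A(R_{01}-R_{00}).$$

Direct multiplication gives $(I-\gamma P_{11})\widetilde R=I-E$. Therefore

$$R_{11}=\sum_{j<q}\widetilde RE^j+R_{11}E^q.$$

Expand the resolvents, and write $A=P_{10}-P_{00}$ and $B=P_{01}-P_{00}$. Then $\rho\widetilde RE^jr$ is an absolutely convergent combination of mean rewards under $2j$-schedules. It remains to bound $\rho R_{11}E^qr$.

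Let $\operatorname{span}v=\max v-\min v$. The Dobrushin bound gives $\operatorname{span}(R_av)\le\operatorname{span}(v)/z$. Zero row sums give $\|Av\|_\infty\le x\operatorname{span}v$ and $\|Bv\|_\infty\le y\operatorname{span}v$. Also $\operatorname{span}v\le2\|v\|_\infty$. Since $R_{10}-R_{00}=\gamma R_{10}AR_{00}$, and likewise for $01$,

$$\|Ev\|_\infty\le\frac{4\gamma^2xy}{z^2}\operatorname{span}v.$$

Starting from $\operatorname{span}r\le1$, induction gives $\|E^qr\|_\infty\le\frac12(8\gamma^2xy/z^2)^q$. The norm of $R_{11}$ is $1/(1-\gamma)$, which proves (9).

**Adding resets.** Let $x=y=\varepsilon$ and $\delta=\varepsilon/\alpha$. Given homogeneous additive kernels $Q_a$ with channel sizes $\delta$, set $P_a=\alpha Q_a+(1-\alpha)\mathbf 1\rho$. These kernels are additive, with channel sizes $\varepsilon$ and Dobrushin coefficients at most $\alpha$. The Bellman equation gives

$$(1-\gamma)J_{11}=(1-\lambda)\,\rho(I-\lambda Q_{11})^{-1}r.\tag{19}$$

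Given the reset times, a trajectory consists of independent $Q$-episodes, each run under a segment of the schedule. Each segment respects the switch budget, so adding resets preserves $s$-equivalence.

**Even budgets.** Assume $\delta\le1/4$. The $Q$-chain has states $(j,\chi)$ with $0\le j\le2q$ and $\chi=\pm1$, and starts at $(0,+1)$. Write $w=c+u$. From stage $j<2q$, it advances by one stage with the following probabilities and otherwise stays in place.

| Stage | Advance and keep $\chi$ | Advance and flip $\chi$ |
|---|---|---|
| $j$ even | $\delta(2+w)$ | $\delta(2-w)$ |
| $j$ odd | $\delta w$ | $\delta(2-w)$ |

Each channel moves mass $\delta$. Stage $2q$ is absorbing, with reward $(1\pm\chi)/2$ in world $\pm$. All other rewards are $1/2$.

The law of the advance times $t_1<\dots<t_{2q}$ does not depend on the schedule. Given these times, the final sign has mean

$$\prod_{j=1}^q\tfrac12w_{t_{2j-1}}\,(w_{t_{2j}}-1).$$

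This is zero on every $(2q-2)$-schedule, so the two worlds have the same reward-trajectory laws.

Under deployment the sign never flips. The stage durations are then independent and geometric, with parameters alternating between $4\delta$ and $2\delta$. By (19),

$$h_s^{\gamma,\alpha}\ge\frac{\mathbb E\lambda^{t_{2q}}}{2(1-\gamma)}=\frac1{2(1-\gamma)}\left(\frac{8\gamma^2\varepsilon^2}{(z+4\gamma\varepsilon)(z+2\gamma\varepsilon)}\right)^q\sim U_q.$$

**Odd budgets.** Set $n=\lfloor q/z\rfloor\ge q$ and $T=2n+1$. Take the equal-channel worlds of Appendix A.4 with channel size $\delta$. The length of the list records time, so their kernels can be taken homogeneous. Give reward $1/2$ before time $T$, and make the final state absorbing with the payoff bit as its reward. The worlds remain $s$-equivalent. Since $N_s(T)=\binom nq^2$, (19) gives

$$\liminf_{\varepsilon\to0}\frac{h_s^{\gamma,\alpha}}{U_q}\ge\lambda^{T-2q}z^{2q}\binom nq^2=\lambda\pi^2,\qquad \pi:=\Pr\{\operatorname{Bin}(n,z)=q\}.$$

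Because $q<(n+1)z<q+1$, the value $q$ is a mode of this binomial law. Its variance is at most $nz\le q$. Adding an independent uniform variable on $[0,1]$ gives a density bounded by $\pi$, with variance at most $q+1/12$. Any density bounded by $\pi$ has variance at least $1/(12\pi^2)$, the uniform density being extremal. Thus $\pi^2\ge1/(12q+1)$, which proves (10). $\square$

### A.7 The exact radius with observed states

*Proof of Theorem 4.* **Lower bound.** Use the labels in (11) as states, and replace "stop" by two absorbing states $\oplus$ and $\ominus$. For moves between labels, replace the probability $x$ by $xc$ and the probability $y$ by $yu$. In world $\pm$, state $(s+1,C)$ moves to $\oplus$ with probability $y(1\pm u)$ and to $\ominus$ with probability $y(1\mp u)$. From $(s+1,U)$, use $x(1\pm c)$ and $x(1\mp c)$. The payoff or reward is $1$ at $\oplus$, $0$ at $\ominus$, and $1/2$ elsewhere. These kernels are additive, with channel sizes $x$ and $y$.

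Reaching $(s+1,C)$ uses all $s$ switches and ends in arm $10$. Thereafter $u=0$, so the two worlds behave identically. The same holds at $(s+1,U)$ with $c=0$. The worlds are therefore $s$-equivalent, even with observed states.

Under deployment, absorption occurs at a time distributed as $\tau_s$. It is always at $\oplus$ in one world and always at $\ominus$ in the other. This gives both lower bounds.

**Splitting a row.** Fix a state and a time in any world, and write $A^\pm,B^\pm$ for the positive and negative parts of the corresponding rows. The entrywise minimum of the four transition rows is $Z=P_{00}-A^--B^-\ge0$. It satisfies

$$P_{11}=Z+A^++B^+,\qquad Z+A^+\le P_{10},\qquad Z+B^+\le P_{01}.$$

The masses of $A^+$ and $B^+$ are at most $x$ and $y$, and $x+y\le1$. Transferring multiples of $Z$ to these two parts gives

$$P_{11}=Z_0+Z_C+Z_U,\tag{20}$$

with nonnegative parts of masses exactly $1-x-y$, $x$ and $y$. The part $Z_0$ is dominated by every arm's row, while $Z_C\le P_{10}$ and $Z_U\le P_{01}$.

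**Upper bound.** Take two $s$-equivalent worlds. They have the same initial law. They also have the same transition row at any state, time and arm that some $s$-schedule reaches with positive probability.

We couple their deployment chains together with a label. Until the label stops, the two paths coincide and the following invariant holds:

- At label $0$, the path has positive probability under every schedule.
- At label $(j,C)$, it has positive probability under a schedule with at most $j-1$ switches that ends in $10$.
- At label $(j,U)$, the same holds with final arm $01$.

Suppose the label is $0$ or has $j\le s$. Any of the three permitted arms can be played next within the budget. The worlds share these three rows, and by additivity they share the deployment row. Move both chains together, using the decomposition (20) in the first world. A draw from $Z_C$ changes label $0$ to $(1,C)$ and label $(j,U)$ to $(j+1,C)$. A draw from $Z_U$ acts symmetrically. All other draws leave the label unchanged. The domination properties of (20) preserve the invariant.

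At label $(s+1,C)$, the worlds share the row $P_{10}$. Each deployment row is within total variation $y$ of it, so $\min(P_{10},P_{11},P'_{11})$ has mass at least $1-2y$. Scale this minimum to mass exactly $1-2y$, and use it to move both chains together without changing the label. With the remaining probability $2y$, stop the label and complete the two marginals arbitrarily. Treat $(s+1,U)$ symmetrically.

The label follows exactly the chain (11). On $\{\tau_s>t\}$, the chains occupy the same state at time $t$, and some $s$-schedule reaches that state. Its payoff or reward is observed, so it is the same in both worlds. Hence $|J_{11}-J'_{11}|\le\Pr(\tau_s\le T)$ for a terminal payoff. In the discounted model,

$$|J_{11}-J'_{11}|\le\sum_{t\ge0}\gamma^t\Pr(\tau_s\le t)=\frac{\mathbb E\gamma^{\tau_s}}{1-\gamma}.$$

Halving these bounds matches the lower bounds. $\square$
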